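\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\Ex}{\mathbb E}
\renewcommand{\Pr}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\MT}{MT}
\DeclareMathOperator{\CT}{CT}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{\textbf{The Speed of Learning in Directed\\ Multi-Type Random Networks}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Golub and Jackson showed that repeated averaging in an undirected multi-type random network converges at a rate given by the second eigenvalue of a matrix with one representative agent per type. We ask what determines the rate when links are directed. We assume that the $n$ agents have expected out-degrees growing faster than $\log n$, and that linking probabilities are at most $1/2$ and within a factor $n^{o(1)}$ of one another. The number of types is arbitrary. We prove that the modulus of the network's second eigenvalue is asymptotically $\sup_{t\ge1}(\delta(t)/\sqrt D)^{1/t}$, where $\delta(t)$ is the worst-case disagreement among the representative agents after $t$ periods and $D$ is the expected number of links. Within this class, the representative agents' eigenvalue is always asymptotically correct with $o(\log n)$ types, and this threshold is sharp. Far above it, that eigenvalue can be $0$ while the network's tends to $1$ in modulus. Link density, which has no asymptotic effect on the undirected eigenvalue, can double the rate of convergence.

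\smallskip
Keywords: networks, learning, homophily, directed random graphs, representative agents, mixing time, non-normal matrices

JEL Classification Numbers: D83, D85
\end{abstract}

\section{Introduction}

Can the speed at which a society learns be predicted from the shares of attention that its groups pay to one another? Does the answer change when attention need not be returned? And if it does, what else must one know?

For undirected networks, Golub and Jackson (2009) answer the first question. They divide agents into types, let links form independently with probabilities depending on types, and let each agent repeatedly average her neighbors' beliefs. Their representative agent theorem says that, once expected degrees are large, the second eigenvalue of the updating matrix is close to that of a matrix $Q$ recording the share of each type's links that goes to each type. Homophily therefore matters for the speed of learning, while the number of links does not. In a footnote to their Section 2.1 they conjecture that their results carry over to directed networks with little change. This raises a question that appears not to have been studied: which feature of $Q$ does a directed network inherit, when the number of types is unrestricted?

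We answer it for networks whose expected out-degrees grow faster than $\log n$ and whose linking probabilities are at most $1/2$ and within a factor $n^{o(1)}$ of one another. These assumptions apply throughout the introduction. Let $\delta(t)$ be the largest disagreement that can remain among the representative agents after $t$ periods, and let $D$ be the expected number of links. We show that the modulus of the network's second eigenvalue is asymptotically
\[
\Lambda=\sup_{t\ge1}\left(\frac{\delta(t)}{\sqrt D}\right)^{1/t}.
\]
Letting $t\to\infty$ inside the supremum gives $|\lambda_2(Q)|$, the undirected answer. But a finite $t$ can give much more. The long-run behavior of the network is then set by the transient behavior of its representative agents.

For intuition, consider $m$ ranks, each listening mostly to the rank above, with the top rank listening mostly to itself. The remaining attention is spread evenly over society. The representative agents agree exactly after $m-1$ periods, by which time the top's opinion has reached the bottom. In a realized network, however, the top rank hears a slightly unrepresentative sample of the others. Any disagreement therefore displaces its opinion, by roughly $1/\sqrt D$ times the size of that disagreement. The displacement takes about $m$ periods to travel down, and meanwhile causes a new one. So disagreement shrinks by a factor of about $\sqrt D$ every $m$ periods. If $m$ is comparable to $\log D$, that is only a constant factor per period.

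The formula says that this feedback is the only correction needed, whatever $Q$ is. Table \ref{tab} lists its consequences.

\begin{table}[ht]\centering
\caption{What governs the asymptotic second eigenvalue of a directed network.}\label{tab}
\medskip
\begin{tabular}{lcc}\hline
 & Is $|\lambda_2(Q)|$ correct? & Effect of density\\ \hline
Symmetric linking probabilities & yes & none\\
$o(\log n)$ types & yes & none\\
Order $\log n$ types or more & only a lower bound & can double the rate\\ \hline
\end{tabular}
\end{table}

The sensitivity of non-normal matrices to noise is classical; see Trefethen and Embree (2005). Davies and Hager (2009) show that small random perturbations move the eigenvalues of a Jordan block close to a circle. The closest precedent for our threshold is Feldheim, Paquette and Zeitouni (2015), who study limiting spectral distributions when Jordan blocks of logarithmic size meet polynomially small Gaussian noise. The mechanism in the ranks example belongs to that literature. Our contribution is to determine the extreme nontrivial eigenvalue for an arbitrary $Q$ in our class, with no assumption on its rank or Jordan structure, when the noise is that of a possibly sparse network.

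\subsection*{Conceptual Outline}

Section 2 sets up the model. Section 3 states the result for a hierarchy, where it takes its simplest form. Section 4 gives the general theorem and derives its implications for consensus and mixing times, the number of types, and density. All proofs are in the appendix.

\section{The Model: Networks and Learning}

\subsection{Directed Multi-Type Random Networks}

There are $n$ agents and $m$ types, with $n_k\ge1$ agents of type $k$. Let $P$ be an $m$-by-$m$ matrix of probabilities, not necessarily symmetric. If $i$ has type $k$ and $j$ has type $\ell$, put $R_{ij}=P_{k\ell}$. The entries $A_{ij}$ of the adjacency matrix, including the diagonal ones, are independent Bernoulli variables with means $R_{ij}$. We read $A_{ij}=1$ as ``$i$ listens to $j$.'' Write
\[
d_i=\sum_jA_{ij},\qquad w_i=\sum_jR_{ij},\qquad d=\min_iw_i,\qquad D=\sum_iw_i .
\]
All parameters may depend on $n$, and limits are taken as $n\to\infty$. Our conditions are:
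\begin{itemize}
\item[(i)] $d/\log n\to\infty$;
\item[(ii)] $\max_{k,\ell}P_{k\ell}\le1/2$, and $\kappa:=\max_{k,\ell}P_{k\ell}/\min_{k,\ell}P_{k\ell}=n^{o(1)}$.
\end{itemize}
Condition (i) is weaker than the degree condition of the undirected theorem, which has $\log^2n$ in place of $\log n$. Condition (ii) makes every link uncertain. It permits unbounded homophily, and it permits each agent to be her own type.\footnote{The bound on $\kappa$ holds whenever expected degrees are comparable, every linking probability is at least a fixed fraction of the average one, and every type has $n^{1-o(1)}$ members. The first two of these are conditions (i) and (iv) in Section 3.1 of Golub and Jackson (2009).}

\subsection{Updating and Its Speed}

As in DeGroot (1974), beliefs follow $b(t)=T^tb(0)$, where $T_{ij}=A_{ij}/d_i$. In the unlikely event that $d_i=0$, we set $T_{ij}=R_{ij}/w_i$. Order the eigenvalues $1=\lambda_1,\lambda_2,\dots$ of a stochastic matrix by decreasing modulus. The \emph{rate of convergence} is $\log(1/|\lambda_2(T)|)$, and its reciprocal is the \emph{learning time}
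\[
\tau(T)=\frac1{\log(1/|\lambda_2(T)|)} .
\]

\begin{definition}
Suppose $T^t$ converges to a matrix $T^\infty$ with equal rows. The \emph{mixing time} $\MT(\varepsilon)$ is the first $t$ at which every row of $T^t$ is at total variation distance less than $\varepsilon$ from its limit. The \emph{consensus time} $\CT(\varepsilon)$ is the first $t$ such that $\frac1n\sum_i(T^sb-T^\infty b)_i^2<\varepsilon$ for all $s\ge t$ and all $b\in[0,1]^n$.\footnote{Golub and Jackson weight agents by degree. We use equal weights, because out-degree does not measure influence in a directed network.}
\end{definition}

\subsection{Representative Agents}

The \emph{representative agent matrix} has entries $Q_{k\ell}=n_\ell P_{k\ell}/\sum_{\ell'}n_{\ell'}P_{k\ell'}$. Scaling all linking probabilities by a common factor leaves it unchanged. Put $\delta(0)=1$ and, for $t\ge1$,
\[
\delta(t)=\max_{b\in[0,1]^m}\ \max_{k,\ell}\ \big[(Q^tb)_k-(Q^tb)_\ell\big].
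\]
This is also the largest total variation distance between two rows of $Q^t$.

\subsection{The Hierarchy Model}

Our leading example has $m\ge2$ ranks whose sizes differ by at most one. Every agent has expected out-degree $d$. A share $h$ of her links is reserved for her own rank. A share $f$ is reserved for the next rank up, or for her own if she is at the top. The rest are spread evenly over all ranks. Formally, $P_{k\ell}=d\,Q_{k\ell}/n_\ell$ with
\[
Q=hI+fW+\frac{1-h-f}{m}\,\one\one^{\top},
\]
where $W$ is the stochastic matrix with $W_{k,k+1}=1$ for $k<m$ and $W_{mm}=1$. We call $h$ \emph{homophily} and $f$ \emph{deference}. Setting $f=0$ gives a directed version of the islands model. Condition (ii) holds if $m/(1-h-f)=n^{o(1)}$ and $d\le n/(4m)$.

\section{The Speed of Learning in a Hierarchy}

In the hierarchy model every nontrivial eigenvalue of $Q$ equals $h$. A direct extension of the undirected theorem would thus say that deference, the number of ranks, and density are all irrelevant.

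\begin{theorem}\label{thm:hier}
In the hierarchy model, under (i) and (ii),
\[
|\lambda_2(T)|-\Big(h+f\,D^{-1/(2m)}\Big)\xrightarrow{p}0 .
\]
\end{theorem}

\subsection*{Discussion}

Deference acts as additional homophily, discounted by $D^{-1/(2m)}$. Since $n\le D\le n^2$, this factor tends to $0$ when $m=o(\log n)$ and to $1$ when $m/\log n\to\infty$. In a tall hierarchy, listening to one's immediate superiors slows long-run convergence as much as listening to one's peers.

Between these regimes density matters. Take $m=\lceil\log n\rceil$ and $d=n^\alpha$ with $0<\alpha<1$, and fix $h$ and $f>0$ with $h+f<1$. Then
\[
|\lambda_2(T)|\xrightarrow{p}h+f\,e^{-(1+\alpha)/2}.
\]
Extra links leave every expected share of attention unchanged. They help because they reduce the sampling error that restarts disagreement.

\section{Relating Learning Speed to the Representative Agents}

\subsection{A Directed Representative Agent Theorem}

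Define
\[
\Lambda=\sup_{t\ge1}\left(\frac{\delta(t)}{\sqrt D}\right)^{1/t},\qquad
\tau_*=\frac1{\log(1/\Lambda)}=\sup_{t\ge1}\frac{t}{\frac12\log D+\log(1/\delta(t))},
\]
where a term with $\delta(t)=0$ is zero.

\begin{theorem}\label{thm:main}
Assume (i) and (ii). For every $\theta>0$, with probability tending to $1$,
\[
|\tau(T)-\tau_*|\le\theta\,(1+\tau_*).
\]
In particular, $|\lambda_2(T)|-\Lambda\xrightarrow{p}0$.
\end{theorem}

Thus $Q$ and the single number $D$ suffice. The first statement is stronger than the second: it identifies the learning time up to a factor $1+o(1)$ even when $|\lambda_2(T)|$ tends to $1$.

The undirected theorem, and its sharpenings by Oliveira (2009) and Chung and Radcliffe (2011), bound the spectral norm of the noise and then use the stability of the eigenvalues of symmetric matrices. That second step is unavailable here.\footnote{For directed configuration models, which have no community structure, see Coste (2021) and Bordenave and Zhu (2026) on the second eigenvalue. Coste and Stephan (2021) locate adjacency eigenvalues of sparse directed block models with low-rank expectation. Outlying eigenvalues of deformed non-Hermitian ensembles are studied by Tao (2013), Benaych-Georges and Rochet (2016), and Bordenave and Capitaine (2016). The last two papers show the importance of Jordan structure, and the last includes examples with unstable outliers.} For the upper bound we factor the generating function of $T^t$. This shows that the randomness of the links acts as a perturbation of size about $D^{-1/2}$, although a row of $T$ may be at total variation distance nearly $1$ from its mean. For the lower bound we must show that the actual perturbation is nearly as harmful as the worst one of that size. We do so by proving that the trace of $T^t$, at a suitably chosen $t$, is unlikely to be very close to $1$.

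\subsection{Consensus and Mixing Times}

Without reversibility, the second eigenvalue alone does not give good upper bounds on convergence times. The proof of Theorem \ref{thm:main} supplies them.

\begin{theorem}\label{thm:times}
Assume (i) and (ii), and that $\Lambda$ is bounded away from $0$. Fix $\gamma,q,\theta>0$ and let $\varepsilon=\gamma n^{-q}$. With probability tending to $1$, beliefs converge to a consensus, and both $\MT(\varepsilon)$ and $\CT(\varepsilon^2)$ lie between
\[
(1-\theta)\,\frac{\log(1/\varepsilon)}{\log(1/\Lambda)}\qquad\text{and}\qquad(1+\theta)\,\frac{\log(\sqrt D/\varepsilon)}{\log(1/\Lambda)} .
\]
\end{theorem}

For $q=1$ and $d=n^{o(1)}$, the bounds are asymptotically $1$ and $3/2$ times $\log n/\log(1/\Lambda)$. These are the constants in Golub and Jackson's mixing time bounds for the islands model, with $\Lambda$ in place of their homophily index.

\subsection{The Number of Types}

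Say that \emph{the eigenvalue prediction holds} if $|\lambda_2(T)|-|\lambda_2(Q)|\xrightarrow{p}0$.

\begin{corollary}\label{cor:types}
Consider models with at least two types that satisfy (i) and (ii).
\begin{enumerate}
\item[(a)] We have $|\lambda_2(Q)|\le\Lambda\le|\lambda_2(Q)|+2D^{-1/(2m)}$. Hence the eigenvalue prediction holds if $m=o(\log n)$.
\item[(b)] It holds for any number of types if $Q$ is reversible, and in particular if $P$ is symmetric.
\item[(c)] If $m(n)\ge2$ is not $o(\log n)$, it fails for some such model with at most $m(n)$ types. If $m(n)/\log n\to\infty$, the model can be chosen with $\lambda_2(Q)=0$ and $|\lambda_2(T)|\xrightarrow{p}1$.
\end{enumerate}
\end{corollary}

The undirected theorem is uniform in the number of types, and the examples in (c) have $d=\log^3n$. Its literal extension to directed networks with asymmetric $P$ is therefore false. Part (b) shows that unreturned links alone are harmless: the failure requires a systematic asymmetry between groups.

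\subsection{Density}

\begin{corollary}\label{cor:density}
Let $T$ and $T'$ come from models satisfying (i) and (ii), with the same $Q$ and with expected numbers of links $D\le D'$. Suppose the first model has $\Lambda$ bounded away from $0$. For every $\theta>0$, with probability tending to $1$,
\[
1-\theta\le\frac{\tau(T)}{\tau(T')}\le(1+\theta)\frac{\log D'}{\log D}\le2(1+\theta).
\]
There are hierarchy models for which the ratio tends to $2$ in probability.
\end{corollary}

\subsection{The Role of Condition (ii)}

Some lower bound on linking probabilities is needed for Theorem \ref{thm:main}. Take the hierarchy with $h=0$, $f=1$, $m=\lceil\log^2n\rceil$ and $d=\log^3n$. Then $\Lambda\to1$. But $T$ is block triangular, and its nonzero eigenvalues are those of the top rank's own network. Applying Theorem \ref{thm:main} to that one-type network gives $|\lambda_2(T)|\xrightarrow{p}0$. The top hears nobody below it, so there is no feedback.

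A weaker upper bound of the same kind holds for every $P$.

\begin{proposition}\label{prop:general}
Assume only (i). If $r=r(n)\in(0,1]$ satisfies
\[
\sum_{t\ge0}\delta(t)\,r^{-t-1}=o\big(\sqrt{d/\log n}\big),
\]
then $|\lambda_2(T)|\le n^{2/n}r$ with probability tending to $1$.
\end{proposition}

\section{Concluding Remarks}

Under (i) and (ii), group-level data still determine how fast a directed network learns. One needs the representative agents' whole path to agreement, together with the number of links. Their second eigenvalue is an adequate summary when there are $o(\log n)$ types or when $Q$ is reversible, and can otherwise be badly optimistic.

Two matters remain open. We have no matching upper and lower bounds when linking probabilities vanish or differ by powers of $n$. There the answer must depend on where sampling error can enter. We also do not determine where consensus and mixing times fall within the range given by Theorem \ref{thm:times}.

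\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Abbe, E., J. Fan, K. Wang and Y. Zhong (2020). Entrywise eigenvector analysis of random matrices with low expected rank. \emph{Annals of Statistics} 48.

Benaych-Georges, F. and J. Rochet (2016). Outliers in the single ring theorem. \emph{Probability Theory and Related Fields} 165.

Bordenave, C. and M. Capitaine (2016). Outlier eigenvalues for deformed i.i.d.\ random matrices. \emph{Communications on Pure and Applied Mathematics} 69.

Bordenave, C. and Y. Zhu (2026). A second eigenvalue lower bound for the directed configuration model. arXiv:2611.07104.

Burkholder, D. L. (1973). Distribution function inequalities for martingales. \emph{Annals of Probability} 1.

Chen, L. H. Y., L. Goldstein and Q.-M. Shao (2011). \emph{Normal Approximation by Stein's Method}. Springer.

Chen, Y., C. Cheng and J. Fan (2021). Asymmetry helps: eigenvalue and eigenvector analyses of asymmetrically perturbed low-rank matrices. \emph{Annals of Statistics} 49.

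Chung, F. and M. Radcliffe (2011). On the spectra of general random graphs. \emph{Electronic Journal of Combinatorics} 18.

Coste, S. (2021). The spectral gap of sparse random digraphs. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques} 57.

Coste, S. and L. Stephan (2021). A simpler spectral approach for clustering in directed networks. arXiv:2102.03188.

Davies, E. B. and M. Hager (2009). Perturbations of Jordan matrices. \emph{Journal of Approximation Theory} 156.

DeGroot, M. H. (1974). Reaching a consensus. \emph{Journal of the American Statistical Association} 69.

Erd\H{o}s, L., A. Knowles and H.-T. Yau (2013). Averaging fluctuations in resolvents of random band matrices. \emph{Annales Henri Poincar\'e} 14.

Feldheim, O. N., E. Paquette and O. Zeitouni (2015). Regularization of non-normal matrices by Gaussian noise. \emph{International Mathematics Research Notices}.

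Golub, B. and M. O. Jackson (2009). How homophily affects learning and diffusion in networks. arXiv:0811.4013, expanded version; first version November 2008.

Oliveira, R. I. (2009). Concentration of the adjacency matrix and of the Laplacian in random graphs with independent edges. arXiv:0911.0600.

Tao, T. (2013). Outliers in the spectrum of iid matrices with bounded rank perturbations. \emph{Probability Theory and Related Fields} 155.

Trefethen, L. N. and M. Embree (2005). \emph{Spectra and Pseudospectra}. Princeton University Press.
\par}

\section{Appendix: Proofs}

\subsection{Notation and Background}

Let $C_{ij}=R_{ij}/w_i$, $\Delta=T-C$ and $\eta=D^{-1/2}$. The rows of $\Delta$ are independent, and $\Delta\one=0$. Under (i) and (ii), for large $n$,
\begin{equation}\label{eq:basic}
\frac1{\kappa n}\le C_{ij}\le\frac\kappa n,\qquad d\le w_i\le\kappa d,\qquad \frac1n\le\eta\le\frac1{\sqrt n}.
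\end{equation}

We write $X_i$ for row $i$ of $X$, and $e_i$ for the $i$th unit column vector. Let $|X|_{\max}$ be the largest absolute entry of $X$, and $\|X\|$ its largest absolute row sum. So $\|\cdot\|$ is the $\ell^1$ norm on row vectors and the sup norm on column vectors. For a real vector put $\osc v=\max_iv_i-\min_iv_i$. For a real square matrix with constant row sums put
\[
[X]=\sup_{\osc v\le1}\osc(Xv)=\tfrac12\max_{i,j}\|X_i-X_j\|\le\|X\| .
\]
This is the operator norm of $X$ on vectors modulo constants. It is therefore submultiplicative, and $|\lambda_2(T)|^t\le[T^t]$. If a row vector $u$ sums to zero, then $|uv|\le\frac12\|u\|\osc v$.

For $t\ge1$ and agents $i,j$ of types $k,\ell$, we have $(C^t)_{ij}=(Q^t)_{k\ell}/n_\ell$. Hence $[C^t]=\delta(t)$. By \eqref{eq:basic}, $\delta(t)\le(1-1/\kappa)^t$, so $\tau_*\le\kappa=n^{o(1)}$.

An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $O(n^{-a})$ for every $a$. Following Erd\H{o}s, Knowles and Yau (2013), we write $X\prec Y$, or $X=O_\prec(Y)$, if $|X|\le n^aY$ w.o.p.\ for every fixed $a>0$. All such statements are uniform in the indices involved, so polynomially many of them hold simultaneously. Factors $n^{o(1)}$, such as $\kappa$, are absorbed. Whenever we take moments of such an estimate, the variables are bounded by a fixed power of $n$ and the asserted bound is at least a fixed negative power of $n$. The exceptional event is then negligible.

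\subsection{The Noise Matrix}

Call a sequence $\zeta\in(0,1]$ \emph{admissible} if $\zeta^2d/\log n\to\infty$.

\begin{lemma}\label{lem:row}
(a) Let $\zeta$ be admissible and let $v$ be independent of row $i$ of $A$. Then w.o.p.\ $d_i\ge w_i/2$ and $|\Delta_iv|\le\zeta\osc v$.

(b) Under (i) and (ii), $\|\Ex\Delta_i\|=O(\kappa/n)$.
\end{lemma}

\begin{proof}
(a) Chernoff's bound gives $\Pr(d_i<w_i/2)\le e^{-w_i/8}$. Condition on $v$, and suppose $\osc v=1$. If $d_i>0$, then
\[
d_i\,\Delta_iv=\sum_j(A_{ij}-R_{ij})(v_j-C_iv).
\]
By Bernstein's inequality, this sum exceeds $\zeta w_i/2$ in modulus with probability at most $2e^{-\zeta^2w_i/10}$.

(b) Let $d'=d_i-A_{ij}$. Then $\Ex T_{ij}=R_{ij}\Ex\frac1{1+d'}+C_{ij}\Pr(d_i=0)$, and
\[
\Ex\frac1{1+d'}-\Ex\frac1{1+d_i}=R_{ij}\,\Ex\frac1{(1+d')(2+d')}=O(R_{ij}/w_i^2).
\]
So $\Ex T_{ij}=C_{ij}(c_i+O(\kappa/n))$, with $c_i$ independent of $j$. Summing over $j$ gives $c_i=1+O(\kappa/n)$.
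\end{proof}

The next proof uses the leave-one-out device of entrywise eigenvector analysis (see Abbe, Fan, Wang and Zhong, 2020). For $M=X+\Delta$ with $X$ deterministic, let $M_{(i)}=M-e_i\Delta_i$. This matrix is independent of row $i$ of $A$, and telescoping gives
\begin{equation}\label{eq:loo}
M^t=M_{(i)}^t+\sum_{s=0}^{t-1}M^{t-1-s}e_i\,\Delta_iM_{(i)}^s .
\end{equation}

\begin{lemma}\label{lem:loo}
Let $X$ be deterministic with constant row sums, let $r>0$, and put $S=\sum_{t\ge0}[X^t]r^{-t-1}$. Suppose $\zeta$ is admissible and $\zeta S\le1/9$. Then w.o.p., for all $y$ and all $0\le t\le n$, the matrix $M=X+\Delta$ satisfies
\[
\osc(M^te_y)\le2Sr^{t+1},\qquad|\Delta M^t|_{\max}\le\tfrac12r^{t+1}.
\]
\end{lemma}

\begin{proof}
Put
\[
a_t=\max_y\osc(M^te_y),\qquad b_t=\max_{i,y}\osc(M_{(i)}^te_y),\qquad c_t=|\Delta M^t|_{\max}.
\]
By Lemma \ref{lem:row}, w.o.p.\ $|\Delta_iM_{(i)}^se_y|\le\zeta b_s$ for all $i,y$ and $s\le n$. Apply \eqref{eq:loo} to $e_y$. Taking oscillations, or multiplying by $\Delta_i$, gives
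\[
b_t\le a_t+\zeta\sum_{s<t}a_{t-1-s}b_s,\qquad c_t\le\zeta b_t+\zeta\sum_{s<t}c_{t-1-s}b_s .
\]
The identity $M^t=X^t+\sum_{s<t}X^{t-1-s}\Delta M^s$ gives $a_t\le[X^t]+2\sum_{s<t}[X^{t-1-s}]c_s$. Let $\hat a_t=\sum_{s=0}^ta_sr^{-s-1}$, and define $\hat b_t,\hat c_t$ likewise. Then
\[
\hat a_t\le S(1+2\hat c_{t-1}),\qquad\hat b_t\le\hat a_t(1+\zeta\hat b_{t-1}),\qquad\hat c_t\le\zeta\hat b_t(1+\hat c_{t-1}).
\]
By induction, $\hat a_t\le2S$, $\hat b_t\le3S$ and $\hat c_t\le1/2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:general}]
Take $X=C$ and $\zeta=1/(9S)$, which is admissible. Then w.o.p.
\[
|\lambda_2(T)|^n\le[T^n]\le\tfrac12\sum_y\osc(T^ne_y)\le nSr^{n+1}\le n^2r^n.\qedhere
\]
\end{proof}

From now on assume (i) and (ii), and fix
\[
\zeta=\min\Big\{\Big(\frac{\log n}{d}\Big)^{1/4},\ \frac{\log n}{\sqrt d}\Big\},\qquad J=\Big\lceil\frac{3\log n}{\log(1/(11\zeta))}\Big\rceil .
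\]
Then $\zeta$ is admissible, $\zeta\to0$, $\zeta\prec d^{-1/2}$ and $(11\zeta)^J\le n^{-3}$. Also $J=o(\log n)$, so any fixed positive constant raised to the power $J$ is $n^{o(1)}$. Lemma \ref{lem:loo} with $X=0$ and $r=9\zeta$ shows that w.o.p.
\begin{equation}\label{eq:bulk}
|\Delta^s|_{\max}\le\tfrac12(9\zeta)^s\quad(1\le s\le n),\qquad\text{and so}\qquad\|\Delta^J\|\le n^{-2}.
\end{equation}

Let $L=(T+C)/2$. This matrix is stochastic, and $2L$ dominates each of $\Delta$, $T$ and $T_{(i)}$ entrywise in absolute value.

\begin{lemma}\label{lem:col}
For $1\le s\le J$ and every $y$, we have $\sum_i(L^s)_{iy}\prec1$ and $\Ex(L^s)_{yy}\prec1/n$.
\end{lemma}

\begin{proof}
Fix $y$. Define $\tilde L_{ay}=0$ and, for $b\ne y$,
\[
\tilde L_{ab}=\frac12\Big(\frac{A_{ab}}{d_a-A_{ay}}+C_{ab}\Big),\qquad\text{with }0/0=0 .
\]
The matrix $\tilde L$ is substochastic and independent of column $y$ of $A$. Put $\mu_a=(A_{ay}+R_{ay})/w_a$, so that $\mu_a\le2/d$ and $\Ex\mu_a\le2\kappa/n$.

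W.o.p.\ all $d_a\ge w_a/2$. In that case $L_{ay}\le\mu_a$, and $L_{ab}\le\tilde L_{ab}\le(1+4/d)L_{ab}$ for $b\neq y$. Splitting a path at its first visit to $y$ after time $0$ then gives, for every probability row vector $u$,
\begin{equation}\label{eq:first}
(uL^s)_y\le\sum_{l=0}^{s-1}u\tilde L^l\mu .
\end{equation}
Taking $u=e_y^\top$ and expectations proves the second claim.

For the first, let $u$ be uniform and put $p_l=|uL^l|_{\max}$. A sum $\Sigma$ of independent variables in $[0,b]$ satisfies $\Ex e^{\Sigma/b}\le e^{2\Ex\Sigma/b}$, and hence $\Pr(\Sigma>2\Ex\Sigma+z)\le e^{-z/b}$. Apply this conditionally on $\tilde L$, with $b=2|u\tilde L^l|_{\max}/d$. Outside an event of probability $e^{-d/4}$,
\[
u\tilde L^l\mu\le4\kappa/n+\tfrac12|u\tilde L^l|_{\max}.
\]
Since $(1+4/d)^J\le2$, the last term is w.o.p.\ at most $p_l$. Using \eqref{eq:first} for every $y$ gives $p_s\le4J\kappa/n+\sum_{l<s}p_l$. As $p_0=1/n$, induction yields $p_s\le2^s\cdot4J\kappa/n\prec1/n$.
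\end{proof}

The identity $T^s=\Delta^s+\sum_{l<s}T^{s-1-l}C\Delta^l$, together with \eqref{eq:basic}, \eqref{eq:bulk} and Lemma \ref{lem:col}, now gives
\begin{equation}\label{eq:flat}
|T^s-\Delta^s|_{\max}\prec1/n\quad(s\le J),\qquad|T^J|_{\max}\prec1/n .
\end{equation}

The next lemma says that averaging over agents reduces the noise to size $\eta$. Estimates of this kind for matrices with independent entries appear in Tao (2013) and in Chen, Cheng and Fan (2021).

\begin{lemma}\label{lem:avg}
Let $u$ be a deterministic row vector with $|u|_{\max}\le1/n$, and $v$ a deterministic column vector with $\|v\|\le1$. Then $u\Delta^jv\prec\eta$ for $1\le j\le J$.
\end{lemma}

\begin{proof}
Let $U=u\Delta^jv$ and $U_{(i)}=u\Delta_{(i)}^jv$. By \eqref{eq:loo} and Lemmas \ref{lem:col} and \ref{lem:row}(a),
\[
U-U_{(i)}=\sum_{s<j}(u\Delta^{j-1-s}e_i)(\Delta_i\Delta_{(i)}^sv)\prec\zeta/n .
\]
Reveal the rows in order. Since $U_{(i)}$ does not depend on row $i$, the $i$th martingale difference $\xi_i$ of $U$ satisfies $\|\xi_i\|_{L^p}\le2\|U-U_{(i)}\|_{L^p}$. Burkholder's (1973) inequality and Minkowski's inequality give, for each fixed $p\ge2$,
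\[
\|U-\Ex U\|_{L^p}^2\le c_p\sum_i\|\xi_i\|_{L^p}^2\prec\zeta^2/n\prec\eta^2 .
\]
By Markov's inequality, $U-\Ex U\prec\eta$.

It remains to bound the mean. Row $i$ of $\Delta_{(i)}^j$ vanishes, so \eqref{eq:loo} gives
\[
(\Delta^jv)_i=\sum_{s<j}(\Delta^{j-1-s})_{ii}\,\Delta_i\Delta_{(i)}^sv .
\]
By independence and Lemma \ref{lem:row}(b), the term $s=j-1$ has expectation $O(2^J\kappa/n)$. Every other term is at most $2^j(L^{j-1-s})_{ii}$ in modulus, and this has expectation $\prec1/n$ by Lemma \ref{lem:col}. Hence $\Ex U\prec1/n\le\eta$.
\end{proof}

\subsection{Comparing the Network with Its Representative Agents}

\begin{lemma}\label{lem:compare}
Fix $\rho\in(0,1]$ and $\beta\in(0,1/4]$, and put $K=n^{-\beta}/\eta$. Suppose the deterministic sequences $r\in[\rho,1]$ and $H=n^{o(1)}$ satisfy
\begin{equation}\label{eq:hyp}
\delta(s)\le Kr^s\qquad(0\le s\le H).
\end{equation}
Then, for $0\le s\le H$:
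\begin{enumerate}
\item[(a)] $[T^s]\prec Kr^s$;
\item[(b)] $u(T^s-C^s)v\prec n^{-\beta}Kr^s$ for deterministic $u,v$ with $u\one=0$, $|u|_{\max}\le\kappa/n$ and $\|v\|\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use formal power series $\Phi=\sum_s\Phi^{(s)}x^s$, with
\[
\|\Phi\|_\rho=\sum_{s\ge0}\rho^{-s}\|\Phi^{(s)}\|,\qquad[\Phi]_r=\sum_{s=0}^Hr^{-s}[\Phi^{(s)}],
\]
and, for scalar series, $|\Phi|_r=\sum_{s=0}^Hr^{-s}|\Phi^{(s)}|$. All three are submultiplicative, and the last two are at most $\|\Phi\|_\rho$. Define
\[
B=(I-x\Delta)^{-1},\qquad Y=x(B-I)C,\qquad Z=xCY(I-Y)^{-1}.
\]
Their coefficients have constant row sums, and $Y\one=0$. We have $I-xT=(I-x\Delta)(I-xC-Y)$ and $I-xC-Y=(I-xC-Z)(I-Y)$. Therefore
\begin{equation}\label{eq:factor}
(I-xT)^{-1}=(I-Y)^{-1}\,\tilde G\,B,\qquad\text{where }\tilde G=(I-xC-Z)^{-1}.
\end{equation}

Since $\|\Delta\|\le2$ and $\|\Delta^J\|\le n^{-2}$, we have $\|B\|_\rho\prec1$ and $\sum_{j\ge J}\rho^{-j}\|\Delta^j\|\prec n^{-2}$. Apply Lemma \ref{lem:avg}, after rescaling, with $u$ or a row of $C$ on the left and with $v$ or a column of $C$ on the right. Columns of $C$ have sup norm at most $\kappa/n$, so summing over them costs only a factor $\kappa$. This gives
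\begin{equation}\label{eq:four}
\|CY\|_\rho,\quad\|uY\|_\rho,\quad\|C(B-I)v\|_\rho,\quad\|u(B-I)v\|_\rho\quad\prec\quad\eta .
\end{equation}
Now $\|Y\|_\rho\prec1$, and $Y^2=x(B-I)CY$ has $\|Y^2\|_\rho\prec\eta$. So $(I-Y)^{-1}=(I+Y)(I-Y^2)^{-1}$ has $\|(I-Y)^{-1}\|_\rho\prec1$, and $\|Z\|_\rho\prec\eta$.

Let $G=(I-xC)^{-1}$. By \eqref{eq:hyp}, $[G]_r\le(H+1)K$, so $[GZ]_r\prec n^{-\beta}$. From $\tilde G=\sum_{j\ge0}(GZ)^jG$ we obtain $[\tilde G]_r\prec K$ and $[\tilde G-G]_r\prec n^{-\beta}K$. Part (a) follows from \eqref{eq:factor}.

For (b), use \eqref{eq:factor} and $G=I+xGC$ to write
\begin{align*}
u(I-xT)^{-1}v-uGv={}&uY(I-Y)^{-1}\tilde GBv+u(\tilde G-G)Bv\\
&+u(B-I)v+x\,uG\,C(B-I)v .
\end{align*}
The row vectors $u$ and $uY(I-Y)^{-1}$ sum to zero, so $G$, $\tilde G$ and $\tilde G-G$ enter only through $[\,\cdot\,]_r$. By \eqref{eq:four}, the four terms have $|\cdot|_r$ dominated by $\eta K$, $n^{-\beta}K$, $\eta$ and $\eta K$ respectively. Each of these is at most $n^{-\beta}K$.
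\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Fix $\theta\in(0,1)$ and a small $\beta\in(0,1/4]$. Let $K=n^{-\beta}/\eta$, so that $1\le K\le n^{1-\beta}$.

\subsubsection{The Upper Bound}

Put $\tau'=\max\{\tau_*,\theta/2\}$, $r=e^{-(1-2\beta)/\tau'}$ and $H=\lceil\tau'\log^2n\rceil$. Since $n^\beta\le\eta^{-2\beta}$ and $\delta(s)\le1$,
\[
n^\beta\eta\,\delta(s)\le(\eta\,\delta(s))^{1-2\beta}\le r^s\qquad(s\ge0).
\]
So \eqref{eq:hyp} holds, and Lemma \ref{lem:compare}(a) shows that w.o.p.
\begin{equation}\label{eq:decay}
[T^s]\le\sqrt D\,r^s\qquad(0\le s\le H).
\end{equation}
At $s=H$ this gives $|\lambda_2(T)|^H\le nr^H$, so $1/\tau(T)\ge(1-2\beta-o(1))/\tau'$. For small $\beta$ it follows that $\tau(T)\le\tau_*+\theta(1+\tau_*)$.

\subsubsection{The Lower Bound}

There is nothing to prove for those $n$ with $\tau_*<\theta$, so assume $\tau_*\ge\theta$. Step 1 chooses a time $t$. Step 2 computes how one agent's links affect $\tr T^t$. Step 3 shows that this trace is unlikely to be very close to $1$. Step 4 converts that into a bound on the eigenvalue.

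\paragraph{Step 1.} Let $t_1=\lceil\beta^{-1}\tau_*\log n\rceil$, and now set
\[
H=\lceil t_1/\beta\rceil,\qquad r=\max_{1\le s\le H}(\delta(s)/K)^{1/s}.
\]
Let $t$ attain the maximum. Then \eqref{eq:hyp} holds, with equality at $t$. Write $\delta=\delta(t)=Kr^t$.

For $s\le H$ we have $(\eta\delta(s))^{1/s}\le r$. For $s>H$ we have $\lfloor s/t_1\rfloor\ge(1-\beta)s/t_1$, so submultiplicativity gives
\[
\delta(s)^{1/s}\le\delta(t_1)^{(1-\beta)/t_1}\le(n^{1/t_1}r)^{1-\beta}\le(\Lambda^{-\beta}r)^{1-\beta}.
\]
Hence $\Lambda\le\max\{r,(\Lambda^{-\beta}r)^{1-\beta}\}$, which implies
\begin{equation}\label{eq:r}
r\ge\Lambda^{1+3\beta}\ge e^{-2/\theta}.
\end{equation}
Also $r^t\le1/K\le n^{-1/4}$. Thus $r<1$, and Lemma \ref{lem:compare} applies with $\rho=e^{-2/\theta}$. Moreover $t\ge(\theta/8)\log n$, so $J=o(t)$. Finally, $r^H\ge e^{-2H/\tau_*}$ is at least a fixed negative power of $n$, as our convention on moments requires.

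\paragraph{Step 2.} Let $F=\tr T^t$ and $F_{(i)}=\tr T_{(i)}^t$. For a given $i$ define the scalar series
\[
g(x)=\sum_{s\ge1}g_sx^s,\quad g_s=\Delta_iT_{(i)}^{s-1}e_i,\qquad\psi(x)=\frac{g(x)}{1-g(x)}=\sum_{s\ge1}\psi_sx^s .
\]
Since $T=T_{(i)}+e_i\Delta_i$, we have $\det(I-xT)=(1-g(x))\det(I-xT_{(i)})$. Taking logarithmic derivatives and comparing coefficients gives
\begin{equation}\label{eq:trace}
F-F_{(i)}=tg_t+\sum_{s=1}^{t-1}s\,g_s\psi_{t-s}.
\end{equation}

We first bound the coefficients of $g$ and $\psi$. For $s\le J$ use \eqref{eq:bulk} and \eqref{eq:flat}. For $J<s\le H$ use $\osc(T^se_i)\le[T^{s-J}]\osc(T^Je_i)$ and Lemma \ref{lem:compare}(a). As $r^{-J}\prec1$, in both cases
\[
\osc(T^se_i)\le(9\zeta)^s+a'_s,\qquad0\le a'_s\prec Kr^s/n .
\]
Let $a^0(x)=(1-9\zeta x)^{-1}$, $a'(x)=\sum_{s\le H}a'_sx^s$ and $a=a^0+a'$, and denote the coefficients of $a$ by $a_s$. By Lemma \ref{lem:row}(a) and \eqref{eq:loo}, w.o.p.
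\[
|g_{s+1}|\le\zeta\osc(T_{(i)}^se_i)\le\zeta\Big(a_s+\sum_{l=1}^s|g_l|\,a_{s-l}\Big)\qquad(0\le s<H).
\]
By induction, up to degree $H$ the coefficients of $g$ are bounded in modulus by those of $\zeta xa/(1-\zeta xa)$. The coefficients of both $g$ and $\psi$ are then bounded by those of
\[
\frac{\zeta xa}{1-2\zeta xa}=\frac{\zeta x}{1-11\zeta x}+\frac{\zeta xa'}{(1-2\zeta xa)(1-2\zeta xa^0)} .
\]
We have $|a'|_r\prec K/n\le n^{-\beta}$, so w.o.p.\ $|\zeta xa|_r=O(\zeta)$. The last fraction therefore has $|\cdot|_r\prec\zeta K/n$. For $s>J$ we have $(11\zeta)^{s-1}\le n^{-3}r^{s-1-J}$. It follows that
\begin{equation}\label{eq:long}
g_s,\ \psi_s\prec\zeta Kr^s/n\quad(J<s\le H),\qquad\text{and w.o.p.}\quad|\psi|_r\le2|g|_r\le1 .
\end{equation}
For $s\le J$ we have $|g_s|\le2^s(L^s)_{ii}$. With Lemma \ref{lem:col} and \eqref{eq:long}, this gives
\begin{equation}\label{eq:meang}
\Ex|g|_r\prec K/n\le n^{-\beta}.
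\end{equation}

In each product in \eqref{eq:trace}, one index is at least $t/2>J$. Since $t=n^{o(1)}$, \eqref{eq:long} yields
\begin{equation}\label{eq:infl}
F-F_{(i)}\prec\frac{\zeta\delta}n,\qquad F-F_{(i)}-tg_t\prec\frac{\zeta\delta}n\,|g|_r .
\end{equation}

Next choose two rows of $C^t$ at total variation distance $\delta$, and let $u$ be the difference of the corresponding rows of $C$. Then $u\one=0$, $|u|_{\max}\le\kappa/n$, and $uC^{t-1}v=\delta$ for some deterministic $v\in\{0,1\}^n$. For all $s\le H$ we have $uT^se_i\prec Kr^s/n$. This follows from Lemma \ref{lem:col} when $s\le J$, and from the oscillation bound above when $s>J$. By \eqref{eq:loo},
\begin{equation}\label{eq:swap}
uT^{t-1}e_i\prec\frac\delta n,\qquad u\big(T^{t-1}-T_{(i)}^{t-1}\big)e_i=\sum_{s=1}^{t-1}g_s\,uT^{t-1-s}e_i\prec\frac\delta n\,|g|_r .
\end{equation}

\paragraph{Step 3.} Put $\nu=n^{-\beta}\eta\delta=n^{-2\beta}r^t$. We show that $\Pr(|F-1|\le\nu)\to0$. The argument adapts the concentration inequality technique of Stein's method (see Chen, Goldstein and Shao, 2011). Define
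\[
\ell_i=d_i\sum_j\frac{u_j\,(A_{ij}-R_{ij})}{R_{ij}(1-R_{ij})},\qquad\ell=\sum_iv_i\ell_i .
\]
Because $d_iT_{ij}=A_{ij}$, we have exactly $\Ex[\ell_iT_{ij}]=u_j$. Summing over $j$ gives $\Ex\ell_i=0$, and hence
\begin{equation}\label{eq:score}
\Ex[\ell_i\Delta_i]=u .
\end{equation}
By (ii), $d/(\kappa n)\le R_{ij}\le1/2$. So the coefficients in the sum defining $\ell_i$ are at most $2\kappa^2/d$ in modulus. Bernstein's inequality shows that the sum is $\prec d^{-1/2}$ and that $d_i\prec d$. Thus $\ell_i\prec\sqrt d$. The $\ell_i$ are independent and centered, so $\Ex|\ell|\prec\sqrt{nd}\le1/\eta$.

Define $\phi$ by $\phi(1)=0$ and the following derivative: $\phi'(z)=1$ for $|z-1|\le\nu$, $\phi'(z)=0$ for $|z-1|\ge2\nu$, and $\phi'$ is linear in between. Then $|\phi|\le2\nu$, $0\le\phi'\le1$, and $\phi'$ is $(1/\nu)$-Lipschitz. By \eqref{eq:infl},
\begin{equation}\label{eq:small}
|F-F_{(i)}|/\nu\prec n^{\beta-1/2}\le n^{-\beta},\qquad(F-F_{(i)})\,\ell_i\prec\delta/n .
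\end{equation}
Write $\simeq$ for equality up to $O_\prec(n^{-\beta}\delta/n)$. The pair $(F_{(i)},T_{(i)})$ is independent of $(\ell_i,\Delta_i)$, so
\begin{align*}
\Ex[\phi(F)\ell_i]&=\Ex\big[(\phi(F)-\phi(F_{(i)}))\,\ell_i\big]&&\text{since }\Ex\ell_i=0\\
&\simeq\Ex\big[\phi'(F_{(i)})(F-F_{(i)})\,\ell_i\big]&&\text{by \eqref{eq:small}}\\
&\simeq t\,\Ex\big[\phi'(F_{(i)})\,\ell_i\Delta_iT_{(i)}^{t-1}e_i\big]&&\text{by \eqref{eq:infl} and \eqref{eq:meang}}\\
&=t\,\Ex\big[\phi'(F_{(i)})\,uT_{(i)}^{t-1}e_i\big]&&\text{by \eqref{eq:score}}\\
&\simeq t\,\Ex\big[\phi'(F)\,uT^{t-1}e_i\big]&&\text{by \eqref{eq:swap}, \eqref{eq:meang} and \eqref{eq:small}.}
\end{align*}
Multiply by $v_i$ and sum over $i$. Lemma \ref{lem:compare}(b) gives $uT^{t-1}v=\delta+O_\prec(n^{-\beta}\delta)$, and therefore
\[
\Ex[\phi(F)\ell]=t\,\delta\,\Ex\phi'(F)+O_\prec(n^{-\beta}\delta).
\]
The left side is at most $2\nu\,\Ex|\ell|\prec n^{-\beta}\delta$ in modulus. Hence
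\[
\Pr(|F-1|\le\nu)\le\Ex\phi'(F)\prec n^{-\beta}.
\]

\paragraph{Step 4.} Schur's inequality and \eqref{eq:flat} give $\sum_j|\lambda_j(T)|^{2J}\le\sum_{a,b}(T^J)_{ab}^2\prec1$. With probability tending to $1$, Step 3 then gives
\[
n^{-2\beta}r^t<|F-1|\le\sum_{j\ge2}|\lambda_j(T)|^t\le n^\beta\,|\lambda_2(T)|^{t-2J}.
\]
Since $r^t\le n^{-1/4}$, we have $n^{-3\beta}\ge r^{12\beta t}$. Using $J=o(t)$ and \eqref{eq:r}, for large $n$,
\[
|\lambda_2(T)|\ge r^{1+13\beta}\ge\Lambda^{(1+3\beta)(1+13\beta)} .
\]
For small $\beta$ this implies $\tau(T)\ge(1-\theta)\tau_*$, which proves the first assertion of the theorem. The second follows because $e^{-1/\tau}$ is a uniformly continuous function of $\log(1+\tau)$ on $[0,\infty)$. \qed

\subsection{Proofs of the Remaining Results}

\begin{proof}[Proof of Theorem \ref{thm:times}]
We may shrink $\theta$ so that $\tau'=\tau_*$ in \eqref{eq:decay}. That bound makes $[T^H]<1$, so $T^s$ converges to a matrix with equal rows. The common row is an average of the rows of $T^s$. Thus $[T^s]$, which is nonincreasing in $s$, bounds both the total variation distances and the deviations $|(T^sb-T^\infty b)_i|$. By \eqref{eq:decay}, it is below $\varepsilon$ at the first integer exceeding $\tau_*\log(\sqrt D/\varepsilon)/(1-2\beta)$, which is less than $H$ for large $n$. This proves the upper bounds.

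For the lower bounds, Theorem \ref{thm:main} lets us replace $\tau_*$ by $\tau(T)$ and assume that $|\lambda_2(T)|$ is bounded away from $0$. Some row of $T^s$ is at distance at least $[T^s]/2\ge|\lambda_2(T)|^s/2$ from its limit, which gives the bound on $\MT$.

For $\CT$, let $z$ be a complex eigenvector for $\lambda_2(T)$ with $\|z\|=1/2$. Then $T^\infty z=0$. By \eqref{eq:flat},
\[
|\lambda_2(T)|^J/2=\|T^Jz\|\prec\frac1n\sum_i|z_i| .
\]
So for any fixed $a>0$, with probability tending to $1$, we have $\frac1n\sum_i|(T^sz)_i|^2\ge n^{-a}|\lambda_2(T)|^{2s}$ for all $s$. For each $s$, one of the belief vectors $\frac12\one+\operatorname{Re}z$ and $\frac12\one+\operatorname{Im}z$ has at least half this mean squared deviation. Taking $a$ small completes the proof.
\end{proof}

In the remaining proofs, $\omega=D^{-1/(2m)}=\eta^{1/m}$.

\begin{proof}[Proof of Theorem \ref{thm:hier}]
Modulo constant vectors, $Q$ acts as $hI+fW$. For $j\ge m-1$ we have $[W^j]=0$. For $j\le m-2$ we have $[W^j]=1=(W^je_m)_m-(W^je_m)_1$. Hence
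\begin{equation}\label{eq:hier}
\delta(t)=\sum_{j=0}^{\min\{t,m-2\}}\binom tjh^{t-j}f^j\le\omega^{-m}(h+f\omega)^t ,
\end{equation}
and so $h\le\Lambda\le h+f\omega$. Along any subsequence with $m$ bounded, $\omega\to0$ and these bounds suffice.

Suppose $m\to\infty$, and let $r=\Lambda+1/m$. Summing the term $j=m-2$ of \eqref{eq:hier} over $t$ gives
\[
\frac{\eta f^{m-2}}{(r-h)^{m-1}}\le\sum_{t\ge0}\eta\,\delta(t)\,r^{-t-1}\le\sum_{t\ge0}\Lambda^tr^{-t-1}=m .
\]
Thus $r-h\ge(f\omega)^{m/(m-1)}m^{-1/(m-1)}=f\omega-o(1)$. So $\Lambda=h+f\omega+o(1)$ in all cases, and Theorem \ref{thm:main} applies.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:types}]
Write $\lambda=|\lambda_2(Q)|$.

(a) From $\delta(t)\ge\lambda^t$ we get $\Lambda\ge\lambda$. Let $\bar Q$ be the contraction induced by $Q$ on $\mathbb C^m/\mathbb C\one$ with the quotient sup norm. Its eigenvalues are $\lambda_2(Q),\dots,\lambda_m(Q)$, and $\delta(t)$ is at most the norm of $\bar Q^t$. Newton interpolation and the Cayley--Hamilton theorem give
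\[
\bar Q^t=\sum_{j=0}^{\min\{t,m-2\}}c_{t,j}\prod_{i=2}^{j+1}\big(\bar Q-\lambda_i(Q)I\big),
\]
where $c_{t,j}$ is the sum of the $\binom tj$ monomials of degree $t-j$ in $\lambda_2(Q),\dots,\lambda_{j+2}(Q)$. Therefore
\[
\delta(t)\le\sum_{j=0}^{\min\{t,m-2\}}\binom tj\lambda^{t-j}2^j\le\omega^{-m}(\lambda+2\omega)^t,
\]
so $\Lambda\le\lambda+2\omega$. If $m=o(\log n)$, then $\omega\to0$.

(b) If $Q$ is reversible, so is $C$. By \eqref{eq:basic}, the stationary distribution $\pi$ of $C$ satisfies $\pi_j\ge1/(\kappa n)$. Each row of $C$ thus has density at most $\kappa^2$ with respect to $\pi$, and this density has $L^2(\pi)$ norm at most $\kappa$. The spectral theorem and the Cauchy--Schwarz inequality give $\|(C^t)_i-\pi\|\le\kappa\lambda^{t-1}$. So $\delta(t)\le\kappa\lambda^{t-1}$, and $\Lambda\le\max\{\lambda,\kappa\eta\}=\lambda+o(1)$.

(c) Use the hierarchy with $m'=\min\{m(n),\lceil\log^2n\rceil\}$ ranks, $h=0$, $f=1-1/\log n$ and $d=\log^3n$. Then (i) and (ii) hold, and $\lambda_2(Q)=0$. By Theorem \ref{thm:hier}, $|\lambda_2(T)|\ge n^{-1/m'}-o(1)$ in probability. The quantity $n^{-1/m'}$ does not tend to $0$, and it tends to $1$ if $m(n)/\log n\to\infty$.
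\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:density}]
For $z\ge0$, the ratio $(\frac12\log D'+z)/(\frac12\log D+z)$ lies between $1$ and $\log D'/\log D$. The same is therefore true of the ratio of the two values of $\tau_*$. Since $n\le D\le D'\le n^2$, this ratio is at most $2$, so both values are bounded away from $0$. Theorem \ref{thm:main} gives the inequalities.

For the last claim, take the hierarchy with $m=\lceil\log n\rceil$, $h=0$ and $f=1-1/m$. By \eqref{eq:hier},
\[
\tau_*=\frac{m-2}{\frac12\log D+(m-2)\log(1/f)}\sim\frac{2\log n}{\log D}.
\]
This tends to $2$ for $d=\log^3n$, and to $1$ for $d=n/(4m)$.
\end{proof}

\end{document}
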